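# Search Cannot Replace Tool Building: Memory–Depth Tradeoffs for Stepwise Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that reasons in steps can store what it has found, or find it again when needed. We prove that the cost of finding things again compounds with depth, for every agent, with no assumption on architecture or computing power. In a curriculum of $h$ layers of $n$ facts, where each example for a fact is masked by $r$ random facts of the previous layer, a library of $n$ bits solves a step from one example. With $o(n)$ bits, over a wide range of parameters, the same step needs $((1-o(1))r)^{h-1}$ examples, so plain recursion has the optimal growth rate. For the GF(2) reconstruction benchmark of Koplow and Galanti, at large degree, polynomial cost per step is possible if and only if memory is proportional to the size of the whole prefix. With room for $\sqrt g$ of the $g$ earlier terms, a step costs $2^{\widetilde\Theta(\sqrt g)}$, even with a perfect validator and an optimally chosen summary of the past. Both results follow from one composition theorem for memory-bounded learners.

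## 1 Introduction

Language-model agents now work on tasks whose history does not fit in their context. They cope by summarizing, by returning to the environment to work things out again, and by saving solved subproblems as tools [Cai et al., 2024]. The *Diligent Learner* framework predicts that search with a validator scales to long tasks if the probability $\gamma$ of a good next step stays bounded below [Shalev-Shwartz and Shashua, 2025].

Koplow and Galanti [2026] test this condition with a benchmark in which the evidence for each step is masked by the answers to the earlier steps. Their experiments lead them to propose that progress depends more on building and using tools than on deeper search. Their protocol, however, hands the earlier answers to the model. An autonomous agent has only what it stored and what it can re-derive. This raises a question: *if every step is easy given the previous ones, and any previous step may be redone at will, can search make up for a small library, or must $\gamma$ collapse with depth?*

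The naive estimate is pessimistic. Redoing one step requires redoing several earlier steps, so the cost multiplies at each level. But this describes only one algorithm. An agent could store coded combinations of answers, postpone evidence that it cannot yet decode, or compute a mask without computing any of its ingredients. For the related tree evaluation problem, such methods do beat the naive estimate of memory [Cook and Mertz, 2024].

In this work, we prove that the cost multiplies for every agent. Theorem 4.1 turns two conditions on adjacent levels of a curriculum into a lower bound exponential in the number of levels. For layered parities it gives the correct base of the exponential (Theorem 5.1). For the GF(2) benchmark it determines, up to a constant factor, the memory needed for polynomial cost. At small memory it determines the exponent of the cost up to a factor $\sqrt{\log g}$ (Theorem 5.3).

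Our agents may run any code between observations, and so already have every tool that can be written in advance. The bounds concern tools that must be *built* from the instance and kept.

## 2 Related Work

**Step success and tools.** Koplow and Galanti [2026] prove that a single example is masked, that the history alone is useless, and that a solver with the full prefix succeeds efficiently. The revised version also proves masking one example at a time [Koplow et al., 2026]. Neither treats a compressed prefix or re-derivation. Mainen [2026] studies the cost of retrieval from organized and unorganized stores. We make retrieval free and ask how large the store must be.

**Learning with bounded memory.** Raz [2016] proved an exponential sample lower bound for learning parities with subquadratic memory, and Garg et al. [2018] extended it to extractor-like problems. Garg et al. [2020] showed that distinguishing $r$-sparse parity examples from noise with memory $n^{\varepsilon}$ takes $(n/r)^{\Omega((1-\varepsilon)r)}$ examples. These bounds use the fact that each example is nearly useless to the learner. That fails here, since the first level is given away and each level unlocks the next. Chen et al. [2022] prove memory lower bounds for continual learning with a limited number of passes over the tasks. Our agent revisits tasks freely.

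**Costs that compound.** Superpolynomial time–space tradeoffs are classical for pebbling, where an algorithm may only store and erase values of nodes [Paul and Tarjan, 1978; Lengauer and Tarjan, 1982]. Pebbling bounds have been transferred to general algorithms in the random oracle model [Dwork et al., 2005; Alwen and Serbinenko, 2015]. The closest results in optimization are the recursive lower bounds for convex feasibility of Blanchard [2024] and Yu and Blanchard [2026]. In these oracle models an algorithm advances by writing what it knows into a query, where the proof can read it. Our agent only asks for another random example and need never exhibit an intermediate answer. We know of no earlier bound that compounds across levels in this setting.

**Techniques.** Cutting a computation into short intervals goes back to Borodin and Cook [1982]. Lemma A.1 adapts the decomposition of branching programs of Forbes and Kelley [2018], which builds on Reingold et al. [2013]. Playing dimension against a spectral bound is standard in communication complexity. Handling advice through repeated trials follows Aaronson [2005] and Chung et al. [2020]. The new ingredient is an induction over levels in which neither the memory bound nor the error degrades.

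## 3 Background

### 3.1 The Diligent Learner

The Diligent Learner extends a partial solution by sampling a step from a policy, and backtracks after a mistake. If a good step has probability at least $\gamma$ and backtracking is reliable, depth $h$ is reached in $\widetilde O(h/\gamma)$ proposals. The policy sees the entire current path. We study the best possible $\gamma$ when the path must fit in bounded memory.

### 3.2 GF(2) reconstruction

An instance consists of independent uniform $k$-subsets $S_1,\dots,S_{g+1}$ of $[p]$. (In the notation of Koplow and Galanti, $k=d-1$.) Put $N=\binom pk$ and $M_j(v)=\prod_{i\in S_j}v_i$.

The oracle for term $j$ draws uniform address bits $a_1,\dots,a_{j-1}$ and a uniform payload $v\in\{0,1\}^p$ with exactly $z$ zeros. It returns them with the label
$$M_j(v)\oplus\bigoplus_{j'<j}a_{j'}M_{j'}(v).$$
The number $z$ is chosen to make $\rho=\Pr[M_j(v)=1]$ closest to $1/2$. The validator, given $(j,S)$, reports whether $S=S_j$. At depth $g$ the prefix is $(S_1,\dots,S_g)$ and the task is to find $S_{g+1}$.

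## 4 Theory

### 4.1 Problem formulation

**Agents.** A $(b,T)$-agent has $b$ bits of memory and makes $T$ calls. At time $t$ it chooses a call as a function of $t$ and its state. Its next state is an arbitrary function of $t$, its state and the entire reply. Its output is a function of its final state. Each oracle call returns a fresh example.

Model weights, chains of thought, internal search and code execution are therefore free. The $b$ bits count everything carried from one call to the next, including context, files and saved programs.

**Libraries and step success.** The initial state is an arbitrary $b$-bit function of the correct answers to all earlier steps. We call it the *library*. The step-success probability $\gamma$ is the probability, over the instance and the examples, that the agent solves the next step. Randomness does not increase the best $\gamma$, since the coins can be fixed. We therefore take agents and libraries to be deterministic. We write $\log$ for $\log_2$.

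### 4.2 Masked curricula

A *masked curriculum* has independent secrets $X_1,\dots,X_h$ on finite sets and a finite set $\mathcal O$ of oracles. Each oracle has a level in $[h]$, and every level occurs. A *slot* $e=(t,o)$ is a time together with an oracle. A call to a slot of level $i$ returns an independent random address $a_e$, from a finite set, and the label
$$y_e=\underbrace{\sigma_e(X_i)}_{\text{signal}}\cdot\underbrace{\chi_e(a_e,X_{<i})}_{\text{mask}},\qquad \sigma_e,\chi_e\in\{\pm1\}.\tag{1}$$
The address law and both functions may depend on the slot.

**Trials.** We consider $m$ trials of an agent with a one-bit output. Trial $\tau$ uses the slots at times $(\tau-1)T+1,\dots,\tau T$. All trials have the same secrets $x$ and initial state $q_0$. The *advantage* $\alpha_\tau(x,q_0)$ is the acceptance probability in trial $\tau$, minus that probability when all level-$h$ labels are replaced by independent fair signs. If the oracles do not depend on time, all trials have the same advantage.

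**Two local conditions.** A *level-$i$ set* is a set $V$ of level-$i$ slots at distinct times in $[mT]$. Write $a_V$ for its tuple of addresses, and $\sigma_V,\chi_V,y_V$ for products over $V$. The conditions have parameters $\kappa,R,\lambda,\varepsilon$ and must hold for each $i<h$.

**(R) Few signals span a small space.** The functions $\sigma_V$, for level-$i$ sets with $|V|<\kappa m$, span a space of dimension at most $R$.

**(H) Masks are spread out.** For every level-$(i+1)$ set $U$ of size $m$, there is a set $A_U$ with $\Pr[a_U\notin A_U]\le\varepsilon/4$ such that, for all $x_{<i}$ and all real functions $\phi$,
$$\mathbb E_{X_i}\Big(\mathbb E_{a_U}\big[\mathbf 1_{A_U}(a_U)\,\phi(a_U)\,\chi_U(a_U,x_{<i},X_i)\big]\Big)^2\le\lambda\,\mathbb E\,\phi(a_U)^2 .$$

Informally, $\lambda R\ll1$ says that $\kappa m$ signals from one level do not suffice to remove $m$ masks at the next. Neither condition mentions the agent.

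### 4.3 Theoretical guarantees

**Theorem 4.1 (Composition).** *Let $0<\eta\le1/2$, and let $m\ge1$ and $\kappa\ge3/\eta$ be integers. Let $Q\ge\max\{4,\,m|\mathcal O|T\}$ and $\varepsilon=Q^{-2m/\eta}$. Suppose that (R) and (H) hold, and that*
$$\lambda R\le2^{-8b}\varepsilon^5,\qquad T<\big((1-\eta)\kappa\big)^{h-1}.\tag{2}$$
*Then for every $(b,T)$-agent, with probability at least $1-Q^{-2m}$ over $X_{<h}$,*
$$\min_{\tau\le m}\big|\alpha_\tau\big((X_{<h},x_h),q_0\big)\big|\le1/Q\qquad\text{for all }x_h\text{ and all }q_0 .$$

To see the idea, put $B=(1-\eta)\kappa$ and expand the agent's transition matrix as a polynomial in the level-$i$ signals. We show that a product of $m$ signals has a negligible coefficient if its slots lie within fewer than $mB^{i-1}$ steps. In this sense the agent decodes level $i$ at rate at most $B^{-(i-1)}$.

Over an interval $B$ times longer, the transition matrix then has approximate degree below $\kappa m$. By (R) and (H), it cannot correlate with $m$ masks of level $i+1$, which is the claim for the next level. Errors from disjoint subintervals multiply, and this restores the accuracy lost at each level. The proof is in Appendix A.1.

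## 5 Results

### 5.1 Layered parities

Let $X_1,\dots,X_h$ be independent and uniform in $\{\pm1\}^n$. We call their coordinates *facts*. The oracle $(1,j)$ returns $X_1(j)$. For $i\ge2$, the oracle $(i,j)$ returns independent uniform indices $j_1,\dots,j_r\in[n]$ and the label
$$X_i(j)\,X_{i-1}(j_1)\cdots X_{i-1}(j_r).$$
The library is any function of $X_{<h}$, and the task is to output $X_h(1)$. If the previous layer is supplied, one example and $r$ lookups give $\gamma=1$ at every depth.

**Theorem 5.1 (Recursion is optimal).** *For every $\beta\in(0,1)$ there is $c>0$ with the following property. If $h\ge2$, $1/c\le r\le b\le cn$ and*
$$T\le\min\Big\{\big((1-\beta)r\big)^{h-1},\ \frac{(n/b)^{cr}}{hn^2}\Big\},$$
*then every $(b,T)$-agent, with any library, has $\gamma\le\frac12+(n/b)^{-cr}$.*

Each restriction in the theorem corresponds to a simple strategy.

**Proposition 5.2 (Recurse, wait, or store).** *Let $r\ge2$.*

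1. *With $O(hr\log n)$ bits and an empty library, $\frac r{r-1}r^{h-1}$ calls give $\gamma=1$.*
2. *With $4\le b\le n$ bits, $O((2n/b)^r)$ calls give $\gamma\ge0.99$.*
3. *With $n$ bits, one call gives $\gamma=1$. The library can be built from nothing with $2n$ bits and $hn$ calls.*

For example, take $r=\lfloor\sqrt n\rfloor$ and $2\le h\le n^{1/4}$. For every memory size with $n^{4/5}\le b=o(n)$, the least number of calls giving $\gamma\ge2/3$ is
$$\big((1+o(1))\,r\big)^{h-1}.$$
Across this range, extra memory does not even change the base of the exponential. At $b=n$ the cost is one call.

### 5.2 The GF(2) benchmark

Fix a constant $C_0$, and let $g\to\infty$ with
$$2gk\le p\le k^2,\qquad k\le g^{C_0}.\tag{3}$$
One such choice is $k=2g$, $p=4g^2$. The library is any function of the prefix. The agent may call the oracle and the validator for any of the $g+1$ terms. It succeeds if it ever submits $(g+1,S_{g+1})$ to the validator, and $\gamma_g$ is the probability of this event. A term takes $\log N$ bits, so we measure memory in that unit.

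**Theorem 5.3 (A library is necessary).** *There is $c>0$ such that the following holds under (3) for large $g$. If $\sqrt g\le s\le cg$,*
$$b\le s\log N\qquad\text{and}\qquad T\le\big(2s/\sqrt g\big)^{cg/s},$$
*then every $(b,T)$-agent, with any library, has $\gamma_g\le2^{-c\sqrt g}$.*

**Proposition 5.4 (Upper bounds).** *Under (3), an agent starting from an empty library can achieve $\gamma_g=1-o(1)$ with either*

1. *$\sqrt g\log N$ bits and $2^{O(\sqrt{g\log g})}$ calls, or*
2. *$(1+o(1))\,g\log N$ bits and $\mathrm{poly}(g)$ calls.*

**Polynomial cost needs linear memory.** If memory is a small constant fraction $\theta$ of the size of the prefix, a step takes $g^{\Omega(1/\theta)}$ calls. Hence the memory needed for polynomial cost is $\Theta(g\log N)$.

**The price of a small library.** With $\sqrt g\log N$ bits, the cost lies between $2^{\Omega(\sqrt g)}$ and $2^{O(\sqrt{g\log g})}$. The square root comes from a balance. Waiting $2^\ell$ examples switches off the last $\ell$ address bits, which shortens the recursion to $g/\ell$ levels.

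The lower bounds are proved in Appendix A and the upper bounds in Appendix B.

## 6 Discussion

Measuring $\gamma$ with the prefix supplied can overstate what a bounded agent will achieve. In both tasks that measurement can be $1-o(1)$ at every depth. Yet at large depth, an agent with a small library and a polynomial budget has negligible advantage. This is consistent with the Diligent Learner guarantee, and shows that its access to the whole path is essential.

The results have three limits. First, an example is lost unless it is stored. If the layered examples formed a fixed, rereadable table of polynomial size, a superpolynomial lower bound would separate logarithmic space from polynomial time. Second, Theorem 5.3 concerns growing degree and histories larger than memory. It does not explain the collapse observed by Koplow and Galanti at $p=12$, where the prefix fits in the prompt. Third, the factor $\sqrt{\log g}$ in the exponent remains open, as does the exact cost for $\sqrt g\ll s\ll g$.

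## Impact Statement

The paper proves limits on memory-bounded agents in synthetic tasks. It may inform how long-horizon systems are evaluated and how much persistent storage they are given. We foresee no direct harm.

## A Proofs

### A.1 Proof of Theorem 4.1

Put $B=(1-\eta)\kappa$, and note that $\varepsilon\le Q^{-4m}$. There are at most $Q$ slots, and hence at most $Q^u$ sets of $u$ slots. For a matrix, $\|\cdot\|$ is the largest absolute row sum. This norm is submultiplicative and equals 1 on stochastic matrices.

**One program for all trials.** Run the $m$ trials in order, and accept if all of them accept. The program keeps a copy of $q_0$, the agent's current state and one more bit. It has $W=2^{2b+1}$ states and length $mT$. Its transitions do not depend on the choice of $q_0$, which enters only through the start state.

**Hybrids.** A *null example* for slot $e$ is a pair $(a_e,y_e)$ in which $a_e$ has its usual law and $y_e$ is an independent fair sign. Let $\omega_i$ consist of independent null examples for all level-$i$ slots.

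For $0\le i\le h$, let $P_t^i$ be the transition matrix at time $t$ when examples of level at most $i$ are real and averaged over, while higher examples are read from $\omega_{>i}$. For an interval $I$, let $F_I^i=\prod_{t\in I}P_t^i$, in time order. These stochastic matrices depend on $(x_{\le i},\omega_{>i})$.

For a level-$i$ slot $e$ at time $t$, define
$$\bar P_t^i=\mathbb E_{\omega_i}P_t^{i-1},\qquad D_e=\mathbb E_{\omega_i}\big[y_e\,\chi_e(a_e,x_{<i})\,P_t^{i-1}\big].$$
Then $\bar P_t^i$ is stochastic and $\|D_e\|\le1$. A row of $D_e$ vanishes unless its state calls $e$. The real law of an example has density $1+y_e\sigma_e\chi_e$ with respect to the null law. Hence, row by row,
$$P_t^i=\bar P_t^i+\sum_e\sigma_e(x_i)D_e,\tag{4}$$
where the sum is over level-$i$ slots at time $t$.

For a level-$i$ set $V$ with times in $I$, let $H_{I,V}^i$ be the ordered product over $I$ that uses $D_e$ at the time of each $e\in V$ and $\bar P_t^i$ at all other times. By (4) and independence across times,
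$$F_I^i=\sum_V\sigma_V(x_i)H_{I,V}^i,\qquad H_{I,V}^i=\mathbb E_{\omega_i}\big[y_V\chi_VF_I^{i-1}\big].\tag{5}$$

For nonempty $V$, let $I(V)$ be the smallest interval containing its times, and put
$$\nu(V)=\|H_{I(V),V}^i\|\le1 .$$
This depends only on $x_{<i}$ and on the part of $\omega_{>i}$ with times in $I(V)$. In particular, it does not depend on $x_i$.

**Lemma A.1 (Truncation).** *For every $\Delta\ge1$, with sums over level-$i$ sets in $I$,*
$$\Big\|F_I^i-\sum_{|V|<\Delta}\sigma_VH_{I,V}^i\Big\|\le\sum_{|V|=\Delta}\nu(V).$$
*The same holds if some level-$i$ examples are made null and averaged over, with their $\sigma_e$ set to 0.*

*Proof.* Group the terms of size at least $\Delta$ in (5) by the set $V$ of their first $\Delta$ slots. Split $I$ into $I'$ and $I''$ just after the last time of $V$. The group sums to $\sigma_VH_{I',V}^iF_{I''}^i$. All matrix factors outside $I(V)$ are stochastic, so its norm is at most $\nu(V)$. Making an example null sets $\sigma_e=0$ in (4) and leaves the matrix stochastic, so the argument is unchanged. □

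Call a level-$i$ set of size $m$ *short* if $|I(V)|<mB^{i-1}$. Call $x_{<i}$ *good* if
$$\mathbb E_{\omega_{>i}}\,\nu(V)\le\varepsilon\quad\text{for every short level-}i\text{ set }V.$$
There are no short sets at level 1, so the empty tuple $x_{<1}$ is good.

**Lemma A.2 (One more level).** *If $i<h$ and $x_{<i}$ is good, then $(x_{<i},X_i)$ is good with probability at least $1-Q^{-3m}$.*

*Proof.* Fix a short level-$(i+1)$ set $U$, and let $I=I(U)$. Thus $|I|<mB^i$.

*Step 1: $F_I^i$ is close to a polynomial of low degree.* Let $V$ be a level-$i$ set in $I$ of size $\kappa m$. Cut it in time order into sets $V_1,\dots,V_\kappa$ of size $m$. Submultiplicativity gives $\nu(V)\le\prod_j\nu(V_j)$.

The intervals $I(V_j)$ are disjoint. This has two consequences: the factors $\nu(V_j)$ are independent over $\omega_{>i}$, and fewer than $B$ of the sets $V_j$ fail to be short. So more than $\eta\kappa$ are short, and
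$$\mathbb E\,\nu(V)\le\varepsilon^{\eta\kappa}=Q^{-2\kappa m}.$$
Let $\xi$ be the sum of $\nu(V)$ over all such $V$. Then
$$\mathbb E\,\xi\le Q^{-\kappa m}\le Q^{-3m/\eta}\le\varepsilon/4.$$

Define
$$\widetilde F=\mathbf 1\{\xi\le1\}\sum_{|V|<\kappa m}\sigma_V(x_i)H_{I,V}^i .$$
We have $\|F_I^i-\widetilde F\|\le\xi$ and $\|\widetilde F\|\le2$. This follows from Lemma A.1 when $\xi\le1$, and from $\|F_I^i\|=1$ otherwise. Neither $\xi$ nor $H_{I,V}^i$ depends on $x_i$. So for fixed $\omega_{>i}$, each entry of $\widetilde F$, as a function of $x_i$, lies in the space of condition (R).

*Step 2: low-degree polynomials do not remove the masks.* Put
$$Z=\mathbb E_{\omega_{i+1}}\big[\mathbf 1_{A_U}\,y_U\chi_U\widetilde F\big].$$
By (5) at level $i+1$, for every $x_i$,
$$\mathbb E_{\omega_{>i+1}}\nu(U)\le\Pr[a_U\notin A_U]+\mathbb E\,\xi+\mathbb E_{\omega_{>i+1}}\|Z\|\le\frac\varepsilon2+\mathbb E_{\omega_{>i+1}}\|Z\|.\tag{6}$$

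Fix $\omega_{>i+1}$ and an entry $(q,q')$. Let $\psi_1,\dots,\psi_{R'}$, with $R'\le R$, be an orthonormal basis in $L^2(X_i)$ of the space in (R). Expand
$$\mathbb E_{\omega_{i+1}}\big[y_U\widetilde F(q,q')\,\big|\,a_U\big]=\sum_j\phi_j(a_U)\psi_j(X_i).$$
The left side has absolute value at most 2, so $\sum_j\phi_j(a_U)^2\le4$. Moreover,
$$Z(q,q')=\sum_j\psi_j(X_i)\,\mathbb E_{a_U}[\mathbf 1_{A_U}\phi_j\chi_U].$$
Cauchy–Schwarz and (H) give
$$\mathbb E_{X_i}|Z(q,q')|\le\sum_j\big(\lambda\,\mathbb E\phi_j^2\big)^{1/2}\le2\sqrt{\lambda R}.$$
Summing over the $W^2$ entries and using (2), we get
$$\mathbb E_{X_i}\mathbb E_{\omega_{>i+1}}\|Z\|\le2^{4b+3}\sqrt{\lambda R}\le8\varepsilon^{5/2}.$$

*Step 3: union bound.* By Markov's inequality, the last term of (6) exceeds $\varepsilon/2$ with probability at most $16\varepsilon^{3/2}$ over $X_i$. There are at most $Q^m$ sets $U$. The total failure probability is at most $16Q^{-5m}\le Q^{-3m}$. □

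**Completing the proof.** Since $h\le Q$, Lemma A.2 shows that $X_{<h}$ is good with probability at least $1-Q^{-2m}$. Fix a good value, any $x_h$ and any $q_0$.

For $J\subseteq[m]$, let $\pi_J$ be the probability that all trials accept when the level-$h$ labels are real in the trials of $J$ and null in the others. Given the secrets, the trials are independent. Therefore
$$\prod_{\tau=1}^m\alpha_\tau=\sum_{J\subseteq[m]}(-1)^{m-|J|}\pi_J.\tag{7}$$

Because $mT<mB^{h-1}$, every level-$h$ set of size $m$ is short. Apply Lemma A.1 with $\Delta=m$. It shows that $\pi_J$ is within $Q^m\varepsilon$ of $\sum_Vc_V$, where $V$ ranges over level-$h$ sets of size less than $m$ lying in the trials of $J$. Here $c_V$ is the start row of $\sigma_VH_{[mT],V}^h$ summed over accepting states, which does not depend on $J$.

Each such $V$ misses at least one trial, so its contributions to (7) cancel. It follows that
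$$\prod_\tau|\alpha_\tau|\le2^mQ^m\varepsilon\le Q^{-m}.$$
Some factor is therefore at most $1/Q$. □

### A.2 Proof of Theorem 5.1

Set
$$\eta=\beta/7,\quad \kappa=\lfloor(1-4\eta)r\rfloor,\quad m=\lceil b/r\rceil,\quad L=mr,\quad \delta=L/n,\quad Q=\delta^{-\eta^2r/10}.$$
Then $b\le L\le2b$ and $\varepsilon=\delta^{\eta L/5}$. For $c$ small enough in terms of $\beta$, the hypotheses give
$$\kappa\ge3/\eta,\qquad(1-\eta)\kappa>(1-\beta)r,\qquad256e\,\delta^\eta\le1,\qquad Q\ge(n/b)^{2cr}\ge4 .$$
Also $m|\mathcal O|T\le hn^2T\le Q$.

**Condition (R).** Each $\sigma_V$ is a product of at most $|V|$ coordinates of $X_i$. The dimension is therefore at most
$$\sum_{j\le\kappa m}\binom nj\le\delta^{-\kappa m}(1+\delta)^n\le e^L\delta^{-(1-4\eta)L}=:R.$$

**Condition (H).** The tuple $a_U$ consists of $L$ independent uniform indices. The mask $\chi_U$ is the character of $X_i$ indexed by the set $O(a_U)$ of indices that occur an odd number of times.

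Let $A_U$ be the event that at most $\eta L$ draws repeat an earlier draw. Each draw repeats with conditional probability at most $\delta$, so
$$\Pr[a_U\notin A_U]\le2^L\delta^{\eta L}\le\varepsilon/4.$$
On $A_U$ we have $|O(a_U)|\ge(1-2\eta)L$. Any $j$ given indices all occur with probability at most $\delta^j$. Hence, for every set $O$,
$$\Pr[a_U\in A_U,\ O(a_U)=O]\le\delta^{(1-2\eta)L}=:\lambda.$$
By orthonormality of characters and Cauchy–Schwarz, the left side of (H) equals
$$\sum_O\big(\mathbb E[\mathbf 1_{A_U}\mathbf 1\{O(a_U)=O\}\,\phi]\big)^2\le\lambda\,\mathbb E\phi^2 .$$

**Conclusion.** We have $2^{8b}\lambda R\le(256e\,\delta^{2\eta})^L\le\delta^{\eta L}=\varepsilon^5$, so Theorem 4.1 applies. All trials have the same advantage. With null labels at level $h$, the output is independent of $X_h$ and is correct with probability $1/2$. The theorem covers every initial state, including the library. Thus
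$$\gamma\le\tfrac12+Q^{-1}+Q^{-2m}\le\tfrac12+(n/b)^{-cr}.\qquad\square$$

### A.3 Proof of Theorem 5.3

The firing probability $\rho=\binom{p-z}k/\binom pk$ decreases in $z$. Under (3), $k\to\infty$ and $k/p\to0$, so $\rho=e^{-zk/p}+o(1)$ uniformly for bounded $zk/p$. The balanced choice therefore has $\rho\to1/2$ and $zk/p\to\ln2$. For large $g$,
$$\rho\ge0.4,\qquad\tfrac12\le zk/p\le1,\qquad g\le z\le k,\qquad N\ge2^g.\tag{8}$$

Set
$$\eta=\tfrac12,\quad Q=e^{\sqrt g/8},\quad m=\lfloor\tfrac12\ln N\rfloor,\quad\kappa=\lceil6s/\sqrt g\rceil,\quad\ell=\lceil1080s\rceil .$$
Then $\varepsilon=Q^{-4m}$. Divide $[g]$ into $h-1=\lfloor g/\ell\rfloor$ consecutive blocks, each of size at least $\ell$. Let block $h$ be $\{g+1\}$.

For small $c$ we have $h-1\ge cg/s$, and so $T<(\kappa/2)^{h-1}$. Since $\ln(2u)\le u$ for $u\ge1$, we also have $\ln T\le c\sqrt g$. As $m\le\mathrm{poly}(g)$, this gives $m(g+1)T\le Q$. Below, *negligible* means $2^{-\Omega(\sqrt g)}$.

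**Removing the validator.** For each $j\le g$, draw a list $\mathcal L_j$ of $\lceil\sqrt N\rceil$ independent uniform supports. Let $S_j$ be the entry at a uniform position. The law of the instance is unchanged.

Given an agent $\mathcal A$, define an agent $\mathcal A'$ with the lists and $S_{g+1}$ built into its rules. It simulates $\mathcal A$ and answers validator calls itself, spending one ignored example on each.

- It answers $(j,S)$ with $j\le g$ by testing whether $S\in\mathcal L_j$.
- It answers $(g+1,S)$ with "no", and raises a flag if $S=S_{g+1}$.

It accepts if the flag was raised, and it uses $b+1$ bits.

The unchosen list entries are independent of the run of $\mathcal A$. So $\mathcal A$ submits one of them with probability at most $T\lceil\sqrt N\rceil/N$. Otherwise the two runs agree until $\mathcal A$ succeeds. With null labels for term $g+1$, the simulated submissions are independent of $S_{g+1}$, so the flag is raised with probability at most $T/N$. Both bounds are negligible. It remains to show that the expected advantage of $\mathcal A'$ is negligible.

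**Fixing the public data.** Consider $K=m\lfloor Q\rfloor$ trials, which together have at most $Q^2$ slots. The level of an oracle is the block of its term. For each slot, draw in advance its payload and all its address bits outside the immediately preceding block. These draws, the lists and $S_{g+1}$ form the *public data*.

Given the public data, we have a masked curriculum. For $i<h$, the secret $X_i$ is the tuple of chosen list positions in block $i$. The address of a slot consists of its bits in the preceding block. Writing labels as signs, the signal is the contribution of the slot's own block and the mask is that of all earlier blocks.

**Lemma A.3 (Few monomials fire on many payloads).** *Except with negligible probability over the public data, the following holds. For every $j\le g$ and every choice of $u\le m$ slots, at most a fraction $e^{-u/9}$ of the entries of $\mathcal L_j$ give monomials equal to 1 on all $u$ payloads.*

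*Proof.* The case $u=0$ is trivial. Fix $u\ge1$ slots. Put $f_0=e^{-uz/(4p)}$ and $f=\lceil f_0p\rceil/p$. From $m\le\frac k2\ln(ep/k)$ and (8), we get $f\ge f_0\ge z^{-1/2}$.

Suppose the payloads have at least $f_0p$ common ones. Then some set of $fp$ coordinates contains no zero of any of them. This is impossible if $f=1$. Otherwise it has probability at most $e^{pH(f)}(1-f)^{uz}$, where $H$ is binary entropy in nats. The inequalities $f\le\ln\frac1{1-f}$ and $1-f\le\ln\frac1f$ give
$$H(f)\le2\ln\tfrac1f\,\ln\tfrac1{1-f}\le\tfrac{uz}{2p}\ln\tfrac1{1-f}.$$
So the probability is at most $(1-f)^{uz/2}\le e^{-u\sqrt g/2}$. There are at most $Q^{2u}=e^{u\sqrt g/4}$ choices of slots, and the sum over $u\ge1$ is negligible.

Outside this event, a uniform support lies within the common ones with probability at most $f_0^k\le e^{-u/8}$. By Hoeffding's inequality, the fraction in a list exceeds $e^{-u/8}+N^{-1/8}$ with probability at most $\exp(-2N^{1/4})$. This survives a union bound over the $\exp(O(\sqrt g\ln N))$ choices of a list and slots. Finally, for large $m$ and $1\le u\le m$,
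$$e^{-u/8}+N^{-1/8}\le e^{-u/8}(1+e^{-m/8})\le e^{-u/9}.\qquad\square$$

**Typical secrets.** For $i<h$, call $X_i$ *typical* if, on each of the drawn payloads, at least $\ell/4$ monomials of block $i$ equal 1. Given only the payloads, the supports are independent and uniform. Since $\rho\ge0.4$, Hoeffding's inequality bounds the probability that some $X_i$ is atypical by $gQ^2e^{-\ell/25}$, which is negligible.

By Markov's inequality, outside a negligible set of public data, each $X_i$ is typical with conditional probability at least $1/2$. Fix such public data for which Lemma A.3 also holds. Condition each $X_i$, $i<h$, on being typical. The secrets remain independent. We now check the hypotheses of Theorem 4.1 for any $m$ of the $K$ trials.

**Condition (H).** For a level-$(i+1)$ set $U$ of size $m$, let $\Gamma(X_i)$ be the binary matrix with entries $M_j(v_e)$, for $j$ in block $i$ and $e\in U$. Then
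$$\chi_U=\pm(-1)^{\langle a_U,\Gamma(X_i)\rangle},$$
where $a_U$ is uniform and the sign is determined by $x_{<i}$. By Parseval's identity, (H) holds with $A_U$ the set of all addresses and any $\lambda\ge\max_G\Pr[\Gamma(X_i)=G]$.

By typicality, every possible $G$ has at least $m\ell/4$ ones. Before conditioning, the rows are independent, and a given row with $u$ ones has probability at most $e^{-u/9}$ by Lemma A.3. Conditioning costs a factor of at most 2. So we may take
$$\lambda=2e^{-m\ell/36}.$$

**Condition (R) and inequality (2).** Counting sets of slots, we may take $R=Q^{2\kappa m}$. Using $\kappa\le7s/\sqrt g$, $\sqrt g\le s$ and $\ln N\le3m$, we get
$$\ln\big(2^{8(b+1)}\lambda R\,\varepsilon^{-5}\big)\le9\ln2+24sm+\tfrac74sm+\tfrac52sm-\tfrac{m\ell}{36}\le0 .$$

**Conclusion.** Apply Theorem 4.1 to each of the $\binom Km\le(eQ)^m$ choices of $m$ trials. Except with probability $(e/Q)^m$, each choice contains a trial with $|\alpha_\tau|\le1/Q$, when the initial state is the library. Then fewer than $m$ trials have $|\alpha_\tau|>1/Q$, and
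$$\frac1K\sum_{\tau\le K}\alpha_\tau\le\frac1Q+\frac mK .$$
The right side is negligible, and so are the probabilities of all excluded events. Averaged over the public data and the unconditioned secrets, each $\alpha_\tau$ equals the expected advantage of $\mathcal A'$. That advantage is therefore negligible, and so is $\gamma_g$. Decreasing $c$ if necessary gives the stated bound. □

**Remark.** Koplow and Galanti resample all-zero addresses in their implementation. The theorem still holds for that variant. Addresses in the first block are public, so their law is irrelevant. For later blocks, resampling changes the run by at most $T2^{-\ell}$ in total variation.

## B The Next Step can be Recovered by Recursion

*Proof of Proposition 5.2.* (1) To find a fact, draw one example and find its $r$ masking facts recursively. This takes $1+r+\dots+r^{h-1}$ calls and a stack of $h$ examples.

(2) Store $b-2$ facts of layer $h-1$. Wait for an example whose indices all lie among them, and record the answer in the remaining two bits. Each call succeeds with probability at least $(b/2n)^r$.

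(3) Store layer $h-1$. To build it, compute each layer from the previous one with $n$ calls, keeping two layers at a time. □

*Proof of Proposition 5.4.* Put $\ell=\lceil\sqrt{g\log g}\rceil$. The procedure $\mathrm{Test}(j,i)$ decides whether $i\in S_j$ by repeating the following $g$ times.

1. Draw examples for term $j$ until $v_i=0$ and $a_{j'}=0$ for all $\max\{1,j-\ell\}\le j'<j$.
2. Call $\mathrm{Test}(j',i')$ for every $j'<j-\ell$ and every $i'$ with $v_{i'}=0$. These answers determine each $M_{j'}(v)$. Accumulate the mask and remove it to obtain $M_j(v)$.

The procedure declares $i\notin S_j$ exactly when some repetition gives $M_j(v)=1$.

If $i\in S_j$, then $M_j(v)=0$ whenever $v_i=0$. If $i\notin S_j$, then
$$\Pr[M_j(v)=1\mid v_i=0]=\rho\,\frac p{p-k}\ge0.4 .$$
So a call supplied with correct answers to its subcalls errs with probability at most $0.6^g$.

Run $\mathrm{Test}(g+1,i)$ for all $i\in[p]$ and submit the resulting set. The recursion has depth at most $g/\ell+1$ and branching at most $g^2z$. It therefore makes $2^{O(\sqrt{g\log g})}$ tests, and a union bound over the first error shows that all are correct with probability $1-o(1)$. Each wait takes at most $2^\ell p$ examples in expectation. Markov's inequality gives the claimed bound on oracle calls.

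A stack frame takes $O(g+z\log p)=O(\log N)$ bits, by (3) and (8), and so does the output. The total is $O(\sqrt{g/\log g}\,\log N)$ bits, which proves (1).

For (2), recover $S_1,\dots,S_{g+1}$ in order with the same test, storing each in $\lceil\log N\rceil$ bits. Compute every mask from the stored terms. No condition on the addresses and no recursion is then needed, so $\mathrm{poly}(g)$ examples suffice. □
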